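# HOW SCANNER GEOMETRY DETERMINES THE SAMPLE COMPLEXITY OF ONLINE POSITRON EMISSION TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Soft-Bayes solves the maximum-likelihood problem of positron emission tomography (PET) on $d$ voxels by sampling one measurement outcome per iteration. We ask how many samples an algorithm of this kind needs on a given scanner. For every system matrix, the answer at any sufficiently small fixed accuracy is a fractional cover number, up to a factor $O(\log d)$. We evaluate this number for scanners made of lines of response with a Gaussian profile. For evenly spread lines, the optimal error after $T$ samples is of order $\sqrt{\sigma\log d/T}$, where $\sigma=d^{1/2}$ in the plane and $\sigma=d^{2/3}$ in space. This holds for $\sigma\log d\le T\le d^{2-\gamma}/\sigma$, with $\gamma>0$ fixed and $d$ large, and a retuned Stochastic Soft-Bayes attains it. For arbitrary planar lines whose voxel sensitivities differ by a factor of at most $d^{\alpha}$, with $\alpha>0$ fixed, the worst-case number of samples at small fixed accuracy is $d^{\min\{1/2+\alpha,\,3/4\}+o(1)}$.

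***Index Terms***— Positron emission tomography, Soft-Bayes, minimax lower bounds, fractional covering, point-line incidences.

## 1. INTRODUCTION

In positron emission tomography (PET), an image of $d$ voxels is estimated from photon counts recorded along lines. Li [1] showed that online portfolio selection algorithms can compute the maximum-likelihood estimate by sampling one line per iteration. The resulting algorithm, Stochastic Soft-Bayes, takes $O(d)$ time per iteration. Its stated error after $T$ iterations is $O(\sqrt{d\log d/T})$.

How far can this rate be improved? For general non-negative system matrices, the answer is familiar. Portfolio algorithms with logarithmic regret achieve $d/T$ up to a logarithmic factor, and the identity matrix allows no better. This suggests that $d$ samples are unavoidable and that the square root is wasteful.

However, the identity matrix is not a scanner. Each row of a PET matrix is concentrated near a line, and a line that meets the field of view also meets its boundary. For standard scanners, this reverses the conclusion: far fewer than $d$ samples suffice, while the square root is unavoidable over a long range of $T$.

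In this paper, we define a *cover number* $\tau\le d$ of the system matrix and prove the following.

- **Every system matrix (Theorem 1).** With a suitable step size, Stochastic Soft-Bayes reaches error $\epsilon\le1$ with $O(\tau\log d/\epsilon^2)$ samples. If $\tau\ge64$ and $\epsilon$ is below a universal constant, every algorithm needs $\Omega(\tau/\epsilon)$ samples on that same matrix.
- **Evenly spread lines (Theorem 2).** Let $\sigma=d^{1/2}$ in the plane and $\sigma=d^{2/3}$ in space. For fixed $\gamma>0$, large $d$, and $\sigma\log d\le T\le d^{2-\gamma}/\sigma$, the optimal error is $\Theta(\sqrt{\sigma\log d/T})$. Even the logarithm is necessary.
- **Arbitrary lines in the plane (Theorem 3).** Suppose the voxel sensitivities differ by a factor of at most $d^\alpha$, for fixed $\alpha>0$. Then the largest possible $\tau$ is $d^{\min\{1/2+\alpha,\,3/4\}+o(1)}$. Uneven sensitivity thus makes online PET polynomially harder, but the effect stops at the exponent $3/4$.

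The last two results assume a Gaussian line profile. Our optimization lower bounds allow unlimited computation, but require the data to be accessed by sampling, as in [1]. Corollary 1 gives a statistical version that holds for all estimators.

## 2. RELATED WORK

For stochastic methods with nearly linear time per sample, the best published sample complexity we know is $\tilde O(d/\epsilon^2)$ [1, 2]. The universal portfolio [3] and its polynomial-time successors [4] give $\tilde O(d/\epsilon)$. Both bounds are linear in $d$.

The closest upper bound is due to Orseau, Lattimore, and Legg [5]. Their analysis of Soft-Bayes replaces $d$ by the number of coordinates that are largest in at least one observed row. For a scanner, that number can still be $d$. Our upper bound is a fractional version of their argument. Similar covering programs appear in learning with feedback graphs [6].

Minimax rates for PET are known under smoothness assumptions [7], and for Poisson inverse problems under sparsity and restricted isometry assumptions [8]. We assume only that the image is non-negative. A transition from a $T^{-1/2}$ rate to a $T^{-1}$ rate is classical in convex aggregation [9]; see [10] for mixtures with bounded density ratios. We borrow the use of sparse mixtures in Fano's method from that literature. Here, the dictionary is prescribed by the scanner, and its density ratios grow polynomially in $d$.

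Theorem 3 uses two results on the minimal distance problem of incidence geometry: the upper bound of Cohen, Pohoata, and Zakharov [11] and the matching construction of Pohoata [12]. Our contribution there is the reduction, in both directions, between that problem and PET.

## 3. PROBLEM FORMULATION

Let $a_1,\dots,a_n\in\mathbb R_+^d$ be non-zero, with $d\ge2$. The counts $y_i$ are independent Poisson variables with means $\langle a_i,x^\natural\rangle$, and $Y$ denotes their sum. The *sensitivity* of voxel $j$ is $s_j:=\sum_i a_i^{(j)}$, assumed positive. Let $B$ be the matrix with rows $b_i$, where $b_i^{(j)}:=a_i^{(j)}/s_j$. Its columns are probability vectors.

As in [1, 13], maximum-likelihood estimation reduces to minimizing
$$f_P(z):=-\sum_iP_i\log\langle b_i,z\rangle$$
over the probability simplex $\Delta$, with $P_i=y_i/Y$. Write $\mathrm{err}_P(z):=f_P(z)-\min_\Delta f_P$.

A *$T$-sample algorithm* knows $B$ and $T$, receives $T$ independent indices drawn from $P$, and outputs a possibly random $\hat z\in\Delta$. This includes every algorithm produced by the reduction in [1]. The optimal error for $B$ is
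$$\mathcal E_T:=\inf_{\hat z}\sup_P\mathsf E\,\mathrm{err}_P(\hat z).$$
The supremum is over all probability vectors. Restricting it to rational ones changes nothing, as the expected error of a fixed algorithm is lower semicontinuous in $P$.

We call $P$ *consistent* if $P=Bz$ for some $z\in\Delta$. In that case, $\mathrm{err}_P(\hat z)=\mathrm{KL}(P\|B\hat z)$. Define $\mathcal E_T^\circ\le\mathcal E_T$ by restricting the supremum to consistent $P$.

Let $v_i:=b_i/\|b_i\|_\infty$. The *cover number* is
$$\tau:=\min\{\|w\|_1:\ w\in\mathbb R_+^d,\ \langle v_i,w\rangle\ge1\ \text{for all } i\}.\tag{1}$$
By linear programming duality,
$$\tau=\max\Big\{\sum_i\pi_i:\ \pi\in\mathbb R_+^n,\ \sum_i\pi_iv_i^{(j)}\le1\ \text{for all } j\Big\}.\tag{2}$$
Taking $\pi_i=\|b_i\|_\infty$ and $w=(1,\dots,1)$ gives
$$\sum_i\|b_i\|_\infty\le\tau\le d.\tag{3}$$
The left-hand side is known as the Shtarkov sum of the columns.

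## 4. BOUNDS FOR EVERY SYSTEM MATRIX

We use the update of [1, 5] with a different step size.

**Algorithm 1** (Retuned Stochastic Soft-Bayes)

1. Set $z_1=(1/d,\dots,1/d)$, $\xi=\sqrt{\log d/(\tau(T+1))}$, and $\eta=\xi/(1+\xi)$.
2. For $t=1,\dots,T$, draw $i_t$ from $P$ and set $z_{t+1}=(1-\eta)z_t+\eta\,(b_{i_t}\cdot z_t)/\langle b_{i_t},z_t\rangle$, where $\cdot$ is the entrywise product.
3. Output the average $\bar z$ of $z_1,\dots,z_{T+1}$.

**Theorem 1** *For every $B$, $P$, and $T\ge0$, Algorithm 1 satisfies*
$$\mathsf E\,\mathrm{err}_P(\bar z)\le2\sqrt{\frac{\tau\log d}{T+1}}+\frac{\tau\log d}{T+1}.\tag{4}$$
*Any upper bound on $\tau$ may replace $\tau$ in both the algorithm and* (4)*. Conversely, for every $B$ with $\tau\ge64$ and every $T\ge1$,*
$$\mathcal E_T\ge2^{-26}\min\{1,\tau/T\}.\tag{5}$$

*Proof of* (4). Run the update for $N=T+1$ rounds; the last sample is needed only in the analysis. Let $g_t=b_{i_t}/\langle b_{i_t},z_t\rangle$ and $G_t=\|g_t\|_\infty$. The update reads $z_{t+1}^{(j)}=z_t^{(j)}(1+\xi g_t^{(j)})/(1+\xi)$. Since $z_{N+1}^{(j)}\le1$,
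$$\sum_t\log(1+\xi g_t^{(j)})\le A:=\log d+N\xi\quad\text{for all }j.$$
Concavity and $\log(1+x)\ge x/(1+x)$ give
$$\log(1+\xi g_t^{(j)})\ge\frac{g_t^{(j)}}{G_t}\log(1+\xi G_t)\ge\frac{\xi g_t^{(j)}}{1+\xi G_t}.$$
An optimal $w$ in (1) satisfies $\langle w,g_t\rangle\ge G_t$. Summing over $j$, first with weights $w$ and then with any weights $u\in\Delta$, we get
$$\sum_t\log(1+\xi G_t)\le\tau A,\qquad\sum_t\frac{\langle u,g_t\rangle}{1+\xi G_t}\le\frac A\xi.$$
Using $\log x\le x-1$, we conclude that
$$\sum_t\log\langle u,g_t\rangle\le\frac A\xi-N+\tau A=2\sqrt{\tau N\log d}+\tau\log d.$$
If $u$ minimizes $f_P$, the $t$-th summand has expectation $\mathsf E\,\mathrm{err}_P(z_t)$. Convexity gives (4). The argument used only $\|w\|_1\le\tau$. □

For the lower bound, we raise the count of a random row in small steps. At count zero, the algorithm cannot anticipate that row. At a large count, every minimizer must fit it. Consecutive counts are hard to distinguish, so the algorithm must err somewhere in between.

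*Proof of* (5). As $\mathcal E_T$ is non-increasing in $T$, it suffices to show $\mathcal E_T\ge2^{-25}\tau/T$ for $T\ge\tau$.

*Step 1: A row-wise bound.* Fix a minimizer $z_P$ of each $f_P$. The optimality condition is
$$\sum_{i:P_i>0}\frac{P_iv_i^{(j)}}{\langle v_i,z_P\rangle}\le1\quad\text{for all }j.$$
It implies $\langle v_i,z_P\rangle\ge P_i$. It also implies $\sum_iP_ir_i\le1$ for every $z\in\Delta$, where $r_i=\langle v_i,z\rangle/\langle v_i,z_P\rangle$. Hence
$$\mathrm{err}_P(z)\ge\sum_iP_i(r_i-1-\log r_i)\ge\frac14\sum_iP_i\min\{1,(r_i-1)^2\}.$$
Define $\psi_i(z)=\min\{1,\tau\langle v_i,z\rangle/16\}$. Then $|\psi_i(z)-\psi_i(z_P)|\le\min\{1,|r_i-1|\}$, so
$$\mathrm{err}_P(z)\ge\frac14\sum_iP_i\big(\psi_i(z)-\psi_i(z_P)\big)^2.\tag{6}$$

*Step 2: Random counts.* Set $N=\lceil8\sqrt{T/\tau}\rceil$ and $M=\lceil T/N\rceil$. Then $64T/\tau\le N^2\le256T/\tau\le4T$. Let $\pi$ be optimal in (2). Independently draw rows $I_1,\dots,I_M$ from $\pi/\tau$ and levels $U_1,\dots,U_M$ from
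$$\mathsf P(U_l=u)=\frac1{Zu^2},\qquad1\le u\le N,$$
where the normalizer $Z$ lies in $[1,2]$. With $\mathbf e_i$ the standard basis vectors, set
$$y=T\mathbf e_1+\sum_lU_l^2\mathbf e_{I_l},\qquad P=y/Y.$$
Fix an algorithm. By (6),
$$\mathrm{err}_P(\hat z)\ge\frac14\sum_{l=1}^M\frac{U_l^2}{Y}\big(\psi_{I_l}(\hat z)-\psi_{I_l}(z_P)\big)^2.\tag{7}$$

Fix $l$. Let $y'=y-U_l^2\mathbf e_{I_l}$, which is independent of $(I_l,U_l)$, and let $Y'\ge T$ be its total. Since $\mathsf E(Y'-T)\le(M-1)N\le T$, we have $Y'\le3T$ with probability at least $1/2$. Condition on such a $y'$. Then $Y\le7T$.

*Step 3: A chain of tests.* For $0\le u\le N$, let $P^{i,u}=(y'+u^2\mathbf e_i)/(Y'+u^2)$. Put $\theta_{i,0}=0$, and $\theta_{i,u}=\psi_i(z_{P^{i,u}})$ for $u\ge1$. Let $\delta_{i,u}$ be the expectation of $|\psi_i(\hat z)-\theta_{i,u}|$ when the samples come from $P^{i,u}$. We use three facts.

First, $P^{i,N}_i\ge N^2/(3T+N^2)\ge16/\tau$. Therefore $\theta_{i,N}=1$ by Step 1.

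Second, $P^{i,0}$ does not depend on $i$, and $\sum_i\pi_i\langle v_i,z\rangle\le1$ on $\Delta$. Therefore $\mathsf E\,\delta_{I_l,0}\le1/16$.

Third, $P^{i,u}$ mixes $y'/Y'$ and $\mathbf e_i$ with weights $\cos^2\omega_u$ and $\sin^2\omega_u$, where $\omega_u=\arctan(u/\sqrt{Y'})$. By Cauchy–Schwarz, the Hellinger affinity of $P^{i,u}$ and $P^{i,u+1}$ is at least $\cos(\omega_{u+1}-\omega_u)\ge1-1/(2T)$. Their $T$-fold products $Q,Q'$ thus have affinity at least $1/2$, and so $\sum\min\{Q,Q'\}\ge\frac12(\sum\sqrt{QQ'})^2\ge1/8$. The triangle inequality gives
$$\delta_{i,u}+\delta_{i,u+1}\ge\tfrac18|\theta_{i,u+1}-\theta_{i,u}|.$$

Summing over $u$ and using the first fact, we get $\delta_{i,0}+2\sum_{u\ge1}\delta_{i,u}\ge1/8$. The second fact then gives $\sum_{u\ge1}\mathsf E\,\delta_{I_l,u}\ge1/32$. By Cauchy–Schwarz, $\sum_{u\ge1}\mathsf E\,\delta_{I_l,u}^2\ge1/(1024N)$. Given $y'$, the $l$-th summand of (7) therefore has expectation at least
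$$\sum_{u=1}^N\frac1{2u^2}\cdot\frac{u^2}{7T}\,\mathsf E\,\delta_{I_l,u}^2\ge\frac1{14\cdot1024\,TN}.$$
Including the factor $1/4$ in (7) and the probability $1/2$, we obtain
$$\mathsf E\,\mathrm{err}_P(\hat z)\ge\frac M{112\cdot1024\,TN}\ge\frac{2^{-17}}{N^2}\ge2^{-25}\frac\tau T.\qquad\square$$

For the identity matrix, $\tau=d$ and Laplace's rule attains the order in (5) for $T\ge d$. The next section shows that (4) is also attained.

Changing the step size is necessary. The choice in [1] is $\eta_t=\sqrt{\log d/(2dt)}\le1/2$. For $T\le d/\log d$, these steps sum to at most $\sqrt2$, so $\bar z\ge e^{-3}z_1$ entrywise. If $\tau\ge2$, then (2) provides a row with $\langle v_i,z_1\rangle\le1/2$. For $P=\mathbf e_i$, the error after $T$ iterations is then still at least $e^{-3}/2$.

## 5. THE OPTIMAL RATE FOR REGULAR SCANNERS

Let $D\in\{2,3\}$ and $d=m^D$. The voxel centers $p_1,\dots,p_d$ are the points of $\{1,\dots,m\}^D$. Put $\sigma:=m^{D-1}$. A *scanner* consists of lines $\ell_1,\dots,\ell_n$ in $\mathbb R^D$ and efficiencies $c_i>0$, which may include attenuation. Its system matrix is
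$$a_i^{(j)}=c_i\phi_{ij},\qquad\phi_{ij}:=\exp\big(-\mathrm{dist}(p_j,\ell_i)^2\big).$$
This is the Gaussian tube-of-response model (see, e.g., [14]), with the tube width set to one voxel. The *sensitivity ratio* is $\kappa:=\max_js_j/\min_js_j$.

**Lemma 1** *Every scanner satisfies $\tau\le10\kappa\sigma$.*

*Proof.* The function $F(x)=\mathrm{dist}(x,\ell_i)^2$ is constant in the direction of $\ell_i$. Its minimum over $[1,m]^D$ is therefore attained at a boundary point $x$. Round $x$ to a nearest voxel center $p_j$, which is also on the boundary.

At most two coordinates move, each by at most $1/2$. They lie strictly between $1$ and $m$, so the corresponding partial derivatives of $F$ vanish at $x$. As $\nabla^2F\preceq2I$, we get $F(p_j)\le F(x)+1/2$. Hence $v_i^{(j)}\ge1/(\sqrt e\,\kappa)$. Giving weight $\sqrt e\,\kappa$ to each of the at most $6\sigma$ boundary voxels is thus feasible in (1). □

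We call a scanner *$\rho$-regular* if the following hold after a common rescaling of the efficiencies.

- **(R1)** The lines within distance $1$ of any voxel center have total efficiency at least $\sigma$.
- **(R2)** For every point of $\mathbb R^D$ and every direction, the lines within distance $1$ of the point and within angle $1/m$ of the direction have total efficiency at most $\rho$.

The standard example is a parallel-beam scanner. Take $\Omega(\sigma)$ directions with pairwise angles $\Omega(1/m)$. For each, take a unit-spaced grid of parallel lines covering the field of view. If the efficiencies are comparable, then $\rho=O(1)$. The directions may lie in a fixed cone, so limited-angle scanners are included.

In this section, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $\rho$.

**Theorem 2** *Fix $\rho$ and $\gamma\in(0,1)$, and let $d$ be sufficiently large. For every $\rho$-regular scanner and $\sigma\log d\le T\le d^{2-\gamma}/\sigma$,*
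$$\gamma\sqrt{\frac{\sigma\log d}T}\lesssim\mathcal E_T^\circ\le\mathcal E_T\lesssim\sqrt{\frac{\sigma\log d}T},\tag{8}$$
*and Algorithm 1 achieves the upper bound. Moreover, for all $T\ge\sigma$,*
$$\mathcal E_T^\circ\gtrsim\min\Big\{\sqrt{\frac\sigma T},\ \frac d{T\log d}\Big\}.\tag{9}$$

The universal portfolio [3] with online-to-batch conversion gives $\mathcal E_T=O(d\log T/T)$. For all $T\ge\sigma$, the optimal error is therefore $\min\{\sqrt{\sigma/T},d/T\}$ up to logarithmic factors in $d$ and $T$. The $1/T$ regime begins only near $T=d^{3/2}$ in the plane and $T=d^{4/3}$ in space.

We need the following restricted invertibility theorem.

**Fact 1** ([15, Theorem 4.1]) *Let $K\ne0$ be an $N\times N$ Gram matrix and $R=(\operatorname{tr}K)^2/\operatorname{tr}(K^2)$. For every positive integer $r\le R$, some $r\times r$ principal submatrix of $K$ has least eigenvalue at least $(1-\sqrt{r/R})^2\operatorname{tr}K/N$.*

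*Proof of Theorem 2. Step 1: Overlaps between voxels.* Let $t\ge1$ and $\omega\ge1/m$. Cover a ball of radius $t$ by $O(t^D)$ unit balls, and a cap of angle $\omega$ by $O((\omega m)^{D-1})$ caps of angle $1/m$. By (R2), the lines meeting the ball with directions in the cap have total efficiency $\lesssim t^D\omega^{D-1}\sigma$.

A line within distance $t$ of both $p_j$ and $p_{j'}$ makes an angle of at most $\pi t/|p_j-p_{j'}|$ with $p_j-p_{j'}$. This bound exceeds $1/m$. If the larger of its two distances lies in $[t-1,t)$, then $\phi_{ij}\phi_{ij'}\le e^{-(t-1)^2}$. For a single voxel, the same argument applies with $\omega=\pi/2$. Summing over integers $t\ge1$, and using (R1) for the lower bounds, we get
$$s_j\asymp\sigma,\qquad\sum_ic_i\phi_{ij}^2\asymp\sigma,\qquad\sum_ic_i\phi_{ij}\phi_{ij'}\lesssim\frac\sigma{|p_j-p_{j'}|^{D-1}}\quad(j\ne j').\tag{10}$$
Thus $\kappa\lesssim1$, and $\tau\lesssim\sigma$ by Lemma 1. The upper bound in (8) follows from (4).

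*Step 2: A well-conditioned set of voxels.* Give row $i$ the mass $\mu_i=c_i/\sigma^2$. Integrals and the $L^2$-norm $\|\cdot\|$ below are with respect to $\mu$. Column $j$ of $B$ has density $\beta_j(i)=b_i^{(j)}/\mu_i\asymp\sigma\phi_{ij}$. Hence
$$K_{jj'}:=\int\beta_j\beta_{j'}\asymp\sum_ic_i\phi_{ij}\phi_{ij'}.$$

Let $L=\lceil\sqrt{\log m}\rceil$ if $D=2$, and $L=1$ if $D=3$. Let $J_0$ be the set of voxels whose coordinates are all divisible by $L$. Then $|J_0|\asymp(m/L)^D\gtrsim d/\log d$. Each $j\in J_0$ has $O(u^{D-1})$ members of $J_0$ at $\ell_\infty$-distance $uL$, for $1\le u\le m/L$. By (10),
$$\sum_{j'\in J_0}K_{jj'}\lesssim\sigma\Big(1+\frac m{L^D}\Big)\lesssim|J_0|,\qquad\sum_{j'\in J_0}K_{jj'}^2\lesssim\sigma^2\Big(1+L^{2-2D}\sum_{u\le m}u^{1-D}\Big)\lesssim\sigma^2.$$
Apply Fact 1 to the Gram matrix on $J_0$, for which $R\asymp|J_0|$, with $r=\lfloor R/4\rfloor$. We obtain $J\subseteq J_0$ of size $r\gtrsim d/\log d$ such that, for all real $u_j$,
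$$\Big\|\sum_{j\in J}u_j\beta_j\Big\|^2\gtrsim\sigma\sum_{j\in J}u_j^2,\qquad\Big\|\frac1r\sum_{j\in J}\beta_j\Big\|^2\lesssim1.\tag{11}$$
The second inequality uses $K_{jj'}\ge0$ and $r\asymp|J_0|$.

*Step 3: Images with $k$ hot spots.* Fix an integer $k$ with $\sigma\le k\le r/256$. Put $H=\lfloor r/k\rfloor$ and $\zeta=\sigma/k\le1$. Choose $k$ disjoint blocks of size $H$ in $J$. Let $S=(S_1,\dots,S_k)$ consist of one uniformly random voxel from each block, chosen independently. Define
$$q_S=\frac1k\sum_l\beta_{S_l},\qquad\bar q=\mathsf Eq_S,\qquad h_S=q_S-\bar q.$$
Since $kH\ge r/2$, (11) gives $\|\bar q\|\lesssim1$.

Let $\beta^*=\max_j\beta_j$. Then $\beta^*\lesssim\sigma$ pointwise, and $\int\beta^*\le\tau\lesssim\sigma$ by (3). At each row, $q_S$ is a sum of independent variables in $[0,\beta^*/k]$. Second and third central moments are additive, so
$$\mathsf Eh_S^2\le\frac{\beta^*}k\,\bar q,\qquad\mathsf Eh_S^3\le\Big(\frac{\beta^*}k\Big)^2\bar q.$$
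It follows that $\mathsf E\int h_S^2/\bar q\lesssim\zeta$ and
$$\mathsf E\int h_S^2(2\bar q+q_S)=\mathsf E\int(3\bar qh_S^2+h_S^3)\lesssim\zeta\|\bar q\|^2+\zeta^2\lesssim\zeta.$$
By Markov's inequality, for some $C=C(\rho)$, at least half of the $H^k$ tuples satisfy
$$\int\frac{h_S^2}{\bar q}\le C\zeta,\qquad\int h_S^2(2\bar q+q_S)\le C\zeta.\tag{12}$$

At most $2^kH^{k/2}$ tuples differ from a given tuple in fewer than $k/2$ positions. Greedy selection gives a family $\mathcal C$ of tuples satisfying (12), any two of which differ in at least $k/2$ positions, with
$$|\mathcal C|\ge2^{-k-1}H^{k/2}\ge H^{k/4}.$$
By (11), distinct $S,S'\in\mathcal C$ satisfy $\|h_S-h_{S'}\|^2\gtrsim\zeta$.

*Step 4: Hellinger separation.* For $\lambda\in(0,1]$, the function $\nu_S=\bar q+\lambda h_S$ is the density of a consistent distribution $P_S$. At a row where $|h_S|\ge|h_{S'}|$,
$$(h_S-h_{S'})^2(\nu_S+\nu_{S'})\le8h_S^2(\bar q+|h_S|)\le8h_S^2(2\bar q+q_S).$$
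The symmetric bound holds at the other rows. By (12), the left-hand side has integral at most $16C\zeta$. Cauchy–Schwarz now gives, for distinct $S,S'\in\mathcal C$,
$$\int(\sqrt{\nu_S}-\sqrt{\nu_{S'}})^2\ge\frac{\lambda^2}2\int\frac{(h_S-h_{S'})^2}{\nu_S+\nu_{S'}}\ge\frac{\lambda^2\|h_S-h_{S'}\|^4}{32C\zeta}\gtrsim\lambda^2\zeta.\tag{13}$$

*Step 5: Fano's inequality.* Draw $S$ uniformly from $\mathcal C$. By (12), the $\chi^2$-divergence of $\nu_S$ from $\bar q$ is at most $C\lambda^2\zeta$. The mutual information between $S$ and $T$ samples from $P_S$ is thus at most $CT\lambda^2\zeta$. Choose $\lambda$ so that
$$\lambda^2\zeta=\min\Big\{\zeta,\ \frac{k\log H}{16CT}\Big\}.$$
The mutual information is then at most $\frac14\log|\mathcal C|$, and $|\mathcal C|\ge16$. By Fano's inequality, every guess of $S$ is wrong with probability at least $1/2$.

Apply this to the guess whose distribution is nearest to $B\hat z$ in Hellinger distance. When it is wrong, the squared Hellinger distance between $P_S$ and $B\hat z$ is $\gtrsim\lambda^2\zeta$, by (13). As the Kullback–Leibler divergence dominates this quantity,
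$$\mathcal E_T^\circ\gtrsim\min\Big\{\frac\sigma k,\ \frac{k\log\lfloor r/k\rfloor}T\Big\}.$$
For (8), take $k=\lceil\sqrt{\sigma T/\log d}\rceil$, so that $\sigma\le k\le2d^{1-\gamma/2}$. For large $d$, this $k$ is admissible and $\log\lfloor r/k\rfloor\ge(\gamma/4)\log d$. For (9), take $k=\min\{\lceil\sqrt{\sigma T}\rceil,\lfloor r/256\rfloor\}$. □

Li [1] also asked about the expected negative log-likelihood
$$\mathcal L(x)=\sum_i\big(\langle a_i,x\rangle-\langle a_i,x^\natural\rangle\log\langle a_i,x\rangle\big).$$
Theorem 2 determines how well it can be minimized. Let $\Lambda=\mathsf EY$.

**Corollary 1** *Let the scanner, $\gamma$, and $d$ be as in Theorem 2, and let $\sigma\log d\le\Lambda\le d^{2-\gamma}/(2\sigma)$. Over signals with expected total count $\Lambda$, the minimax value of $\mathsf E\mathcal L(\hat x)-\mathcal L(x^\natural)$ among all estimators is $\Theta_{\rho,\gamma}(\sqrt{\sigma\Lambda\log d})$.*

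*Proof.* Write $x^{(j)}=\Lambda'z^{(j)}/s_j$ with $z\in\Delta$, and represent $x^\natural$ likewise by $(\Lambda,z^\natural)$. Then
$$\mathcal L(x)-\mathcal L(x^\natural)=\Lambda\,\mathrm{KL}(Bz^\natural\|Bz)+\big[\Lambda'-\Lambda+\Lambda\log(\Lambda/\Lambda')\big],$$
and the bracket is non-negative. Given $Y$, the detected events, taken in random order, are independent samples from $Bz^\natural$.

Feed them once to Algorithm 1 with $T=Y$, and set $\Lambda'=Y+1$. Since $\mathsf E[1/(Y+1)]\le1/\Lambda$, (4) and Jensen's inequality bound the excess by $2\sqrt{\tau\Lambda\log d}+\tau\log d+1$.

Conversely, let $T=\lfloor2\Lambda\rfloor$. Any estimator gives a $T$-sample algorithm: draw $Y$ from its Poisson law conditioned on $Y\le T$, and apply the estimator to the first $Y$ samples. As $\mathsf P(Y\le T)\ge1/2$, its worst-case excess is at least $\Lambda\mathcal E_T^\circ/2$. Now apply (8). □

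## 6. THE HARDEST PLANAR SCANNERS

Missing lines and attenuation can make the sensitivities uneven. Lemma 1 then leaves open whether $\tau$ can be of order $d$. We show that, in the plane, no polynomial sensitivity ratio allows this.

**Theorem 3** *Fix $\alpha>0$. As $d=m^2\to\infty$, the supremum of $\tau$ over planar scanners with $\kappa\le d^\alpha$ is*
$$d^{\min\{1/2+\alpha,\ 3/4\}+o(1)}.$$
*For every fixed $\epsilon\in(0,2^{-26})$, the same expression gives the number of samples necessary and sufficient for expected error $\epsilon$ on the worst such scanner.*

Call a family of point-line pairs $(x_l,\ell_l)$ *$\delta$-separated* if $x_l\in\ell_l\cap[0,1]^2$ and $\mathrm{dist}(x_l,\ell_{l'})\ge\delta$ whenever $l\ne l'$. Let $\mathcal N(\delta)$ be the largest size of such a family.

**Fact 2** ([11]) *As $\delta\to0$, $\mathcal N(\delta)\le\delta^{-3/2-o(1)}$.*

**Fact 3** ([12]) *Fix $\gamma\in(0,1/2)$. For all small $\delta$, there is a $\delta$-separated family consisting of at least $\delta^{-1/2+\gamma}$ classes. Each class has at least $\delta^{-1+\gamma}$ pairs, and its lines are parallel.*

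Fact 3 restates the construction in [12, Propositions 3.2 and 4.1, Corollary 4.2]. For a totally real field of degree $g$ and any $M\ge1$, the pairs there are indexed by a product of two sets, of sizes $\Theta(M^{2g-2})$ and $\Theta(M^g)$. They are $(3M^2)^{-g}$-separated, and the direction of a line depends only on its second index. It suffices to fix such a field with $g>1/\gamma$ and solve $(3M^2)^{-g}=\delta$.

*Proof of Theorem 3.* The second assertion follows from the first and Theorem 1.

*Upper bound.* Lemma 1 gives $\tau\le10d^{1/2+\alpha}$. Put $H=1+\log\kappa$. We will prove
$$\tau\le4m+2e^4H\,\mathcal N\Big(\frac1{Hm}\Big).\tag{14}$$
Since $H=O(\log d)$, Fact 2 then gives $\tau\le d^{3/4+o(1)}$.

Let $\pi$ be optimal in (2), and call $\pi_i$ the weight of row $i$. Choose $j(i)$ with $v_i^{(j(i))}=1$. Rows with the same $j(i)$ have total weight at most $1$. Discard the rows for which $j(i)$ is a boundary voxel; their total weight is at most $4m$.

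Each remaining row satisfies $t_i:=\mathrm{dist}(p_{j(i)},\ell_i)\le H$. Indeed, suppose $t_i>1$. One of the four neighbors of $p_{j(i)}$ is then at distance $t_i-c$ from $\ell_i$, for some $c\in[1/\sqrt2,1]$. Maximality of $b_i^{(j(i))}$ gives
$$\log\kappa\ge t_i^2-(t_i-c)^2\ge t_i-1.$$

Split the remaining rows into at most $H$ groups according to $\lfloor\log(s_{j(i)}/\min_js_j)\rfloor$. Fix a group, of total weight $W$. Let $\ell_i'$ be the line through $p_{j(i)}$ parallel to $\ell_i$. Within the group, write $i\to i'$ if
$$\mathrm{dist}(p_{j(i')},\ell_i')<1/H.$$
In particular, $i\to i$. If $i\to i'$, then
$$\mathrm{dist}(p_{j(i')},\ell_i)^2\le(t_i+1/H)^2\le t_i^2+3.$$
Also $s_{j(i')}\le e\,s_{j(i)}$, so $v_i^{(j(i'))}\ge e^{-4}$. The constraint in (2) for voxel $j(i')$ yields
$$\sum_{i:\,i\to i'}\pi_i\le e^4\quad\text{for every }i'.$$

Call two rows adjacent if there is an arrow between them in either direction. For every subset $X$ of the group,
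$$\sum_{i\in X}\pi_i\sum_{\substack{i'\in X\\ i'\text{ adjacent to }i}}\pi_{i'}\le2e^4\sum_{i\in X}\pi_i.$$
If $X$ has positive weight, some row therefore has a neighborhood in $X$, including itself, of weight at most $2e^4$. Select that row, delete its neighborhood, and repeat. This selects at least $W/(2e^4)$ pairwise non-adjacent rows.

After scaling by $1/m$, the pairs $(p_{j(i)},\ell_i')$ of the selected rows are $1/(Hm)$-separated. Hence $W\le2e^4\mathcal N(1/(Hm))$. Summing over the groups proves (14).

*Lower bound.* Fix $\gamma\in(0,1/2)$ and let $d$ be large. Apply Fact 3 with $\delta=(2+\sqrt{\log d})/(m-1)$, and keep
$$k=\big\lfloor\min\{d^\alpha/6,\ \delta^{-1/2+\gamma}\}\big\rfloor\ge1$$
of the classes. Scale the unit square to $[1,m]^2$. Translate each pair so that its point moves to a nearest voxel center.

Each pair moves by less than $1$. Every point thus stays at distance at least $\sqrt{\log d}\ge1$ from the lines of all other pairs. In particular, the points are distinct, so there are at most $d$ pairs.

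The scanner consists of these lines and the $m$ horizontal lines through the voxel centers, all with efficiency $1$. A family of parallel lines spaced at least $1$ apart contributes at most $2\sum_{u\ge0}e^{-u^2}<3$ to any sensitivity. There are $k+1$ such families, so
$$1\le s_j\le3(k+1)\le d^\alpha\quad\text{for all }j.$$
Thus $\kappa\le d^\alpha$.

Now let $(p_j,\ell_i)$ be one of the pairs. The horizontal lines contribute at most $3$ to $s_j$, and $\ell_i$ contributes $1$. The lines of the other pairs contribute at most $d\,e^{-\log d}=1$. Hence $b_i^{(j)}\ge1/5$. By (3),
$$\tau\ge\tfrac15\,k\,\delta^{-1+\gamma}\ge d^{\min\{1/2+\alpha,\,3/4\}-\gamma-o(1)}.$$
As $\gamma$ is arbitrary, the proof is complete. □

## 7. CONCLUDING REMARKS

We have shown that the cover number governs the sample complexity of online PET at small fixed accuracy. On regular scanners, the iteration bound in [1] can be reduced by a factor of order $d^{1/2}$ in the plane and $d^{1/3}$ in space, with the same update rule. In the range of (8), no sampling algorithm improves on this by more than a constant factor.

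Our geometric results are proved for the Gaussian line profile, and we have not evaluated the new step size numerically.

Two problems remain. First, Theorem 3 is sharp in $d$ at fixed accuracy, but leaves the dependence on $\epsilon$ between $1/\epsilon$ and $1/\epsilon^2$. What is the joint worst-case dependence on $d$ and $\epsilon$? Second, which exponent replaces $3/4$ for scanners in space?
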